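# Limits of Gradient Weighting for Distributed Optimization over Networks with Slowly Varying Delays

Claude

*Autonomous unpublished manuscript*

**Abstract**—The allowable communication delay of a continuous-time distributed optimization scheme can be enlarged by evaluating each gradient at a weighted sum of the agent's own state and its neighbors' delayed states. This paper bounds how far this can go when the gains are fixed, the agents share one self-weight, and the delay $d(t)$ varies slowly. The costs range over a smooth strongly convex class with condition number above one, in dimension at least two. If $|\dot d|\le\varpi$, no weights on any strongly connected balanced digraph tolerate a delay bound beyond $O(\varpi^{-1})$ as $\varpi\to0$. Under the customary one-sided assumption $\dot d\le\varpi$, this ceiling falls to $O((\varpi^{-1}\log\varpi^{-1})^{1/3})$, provided that the condition number exceeds an absolute constant. On aperiodic graphs, explicit weights attain the orders $\varpi^{-1}$ and $\varpi^{-1/3}$, so neither exponent can be improved.

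**Keywords:** Distributed optimization; Time-varying delay; Maximum allowable delay; Counterexample.

## I. Introduction

In distributed optimization, the agents of a network minimize a sum of private costs by exchanging estimates with their neighbors. Discrete-time methods [2] and continuous-time proportional-integral methods [3] are well developed for ideal channels. When the exchanged data arrive late, a basic measure of a method is the largest delay under which it still converges.

Yang, Liu and Wang [4] gave linear matrix inequalities (LMIs) that certify convergence of a delayed proportional-integral method. Rahimi [1] changed the point at which this method evaluates gradients. With the gains unchanged, a self-weight of 1.3 and negative neighbor weights raised the reported allowable delay of a five-agent network from 0.64 to 0.82. The convergence theorem of [1] concerns time-varying delays with $\dot d\le\varpi<1$. It leaves open how much better other weights could do.

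In [5], [6], unknown constant delays are handled by changing the communication protocol through a scattering transformation. In [7], slowing the agents relative to a diffusive coupling gives practical synchronization under arbitrary constant delays. Extrapolating the gradient query is shown in [8] to restore acceleration under a fixed gradient delay. Exact delay margins for linear consensus are derived in [9]. For linear systems, it is known that delay variation can destroy stability [10], and there are stability tests that use both bounds on $\dot d$ [11]. We know of no earlier result that limits what the weights of [1] can achieve.

This paper provides such limits, for fixed gains and a common self-weight. The contributions are the following.

1. In dimension at least two, and for every condition number above one, the allowable delay is $O(\varpi^{-1})$ for all weights, even when $|\dot d|\le\varpi$.
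2. Under the one-sided assumption of [1], and for sufficiently large condition numbers, it is $O((\varpi^{-1}\log\varpi^{-1})^{1/3})$ in the same dimensions.
3. On aperiodic graphs, explicit weights match the first bound up to a constant, and the second up to a factor of order $(\log\varpi^{-1})^{1/3}$.

Section II formulates the problem, and Section III states the results. Section IV discusses their use. Section V presents the two examples behind the ceilings, and Section VI concludes. The remaining proofs are in the appendix.

## II. Problem Statement and Preliminaries

Consider $N\ge2$ agents on a strongly connected, weight-balanced digraph without loops. Let $A_{ij}=1$ if agent $i$ receives from agent $j$, and $A_{ij}=0$ otherwise. Let $\Delta$ be the degree matrix and $L=\Delta-A$. Kronecker products with $I_n$ are suppressed, and $r_-=\max\{-r,0\}$.

Agent $i$ holds a cost $f_i:\mathbb R^n\to\mathbb R$ in the class $\mathcal F(m,\ell)$ of $m$-strongly convex functions with $\ell$-Lipschitz gradient. Let $x^*$ minimize $\sum_if_i$. Write $F(x)=\sum_if_i(x_i)$ and $x_d(t)=x(t-d(t))$. The scheme of [1] is

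$$
\dot z=\gamma Lx_d,\qquad \dot x=-\alpha\nabla F(ax+w_nx_d)-z-\beta Lx_d,\qquad \sum_iz_i(0)=0. \tag{1}
$$

The gains $\alpha,\beta,\gamma>0$ are fixed. Absorbing $\alpha$ into the costs, we take $\alpha=1$.

Weights $(a,w_n)$ are *admissible* if $a\in\mathbb R$ and $w_n$ is a real matrix, supported on the edges, with $w_n\mathbf 1=(1-a)\mathbf 1$. Their signs and sizes are unrestricted. The definition in [1] also permits a different self-weight for each agent, but its convergence proof and both of its examples use a common one, as in (1).

Two classes of continuously differentiable delays are considered:

$$
\mathcal D_1(\bar d,\varpi)=\{0<d\le\bar d,\ \dot d\le\varpi\},\qquad
\mathcal D_2(\bar d,\varpi)=\{0<d\le\bar d,\ |\dot d|\le\varpi\}. \tag{2}
$$

The first is the class used in [1]. Weights *tolerate* a class if every $x_i(t)$ tends to $x^*$ for all costs in $\mathcal F(m,\ell)$, all delays in the class, and all continuous initial histories. The best allowable delay is

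$$
M_j(\varpi)=\sup\{\bar d:\ \text{some admissible weights tolerate }\mathcal D_j(\bar d,\varpi)\}. \tag{3}
$$

Clearly $M_1\le M_2$, and both are nonincreasing in $\varpi$.

**Lemma 1** (standard; see [12]). If $f\in\mathcal F(m,\ell)$, its conjugate satisfies $f^*\in\mathcal F(1/\ell,1/m)$ and $\nabla f^*=(\nabla f)^{-1}$. Consequently,

$$
\frac{|\nabla f(y)-g|^2}{2\ell}\le f(y)+f^*(g)-\langle g,y\rangle\le\frac{|\nabla f(y)-g|^2}{2m}. \tag{4}
$$

The next two lemmas are proved in Appendix A. The first shows that long delays force a large self-weight. The second removes the network from the problem.

**Lemma 2.** Let $\bar d\ge\max\{2\pi/m,\,4\pi/\sqrt\gamma\}$. Admissible weights that tolerate all constant delays in $(0,\bar d]$ satisfy $a\ge c_0\bar d$, where $c_0=\gamma/(4\pi m)$.

**Lemma 3.** Let $n\ge2$, $a>1$ and $h>0$. Let $f:\mathbb R^2\to\mathbb R$ be minimized at $0$, with $hf\in\mathcal F(m,\ell)$. Suppose that

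$$
\dot x=-\nabla f(x-\theta x_d),\qquad \theta=1-1/a, \tag{5}
$$

has a solution not tending to $0$ for some $d\in\mathcal D_j(ha\bar d,\varpi)$. Then no admissible weights with self-weight $a$ tolerate $\mathcal D_j(\bar d,\varpi)$.

## III. Main Results

### A. Limits on the allowable delay

**Theorem 3.1.** There is an absolute constant $Q_0$ with the following property. Let $n\ge2$ and $0<m<\ell$. There are $C,\varpi_0>0$, depending only on $m,\ell,\gamma$, such that on every graph of Section II and for $0<\varpi\le\varpi_0$,

$$
M_1(\varpi)\le M_2(\varpi)\le\frac C\varpi. \tag{6}
$$

If in addition $\ell/m\ge Q_0$, then

$$
M_1(\varpi)\le C\left(\frac{\log(1/\varpi)}{\varpi}\right)^{1/3}. \tag{7}
$$

The proof is in Appendix A and rests on the examples of Section V.

### B. Weights that approach the limits

A graph is aperiodic if its cycle lengths have greatest common divisor one.

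**Theorem 3.2.** Let the graph be aperiodic, $n\ge1$ and $0<m\le\ell$. There are $K,c>0$, depending only on the graph, the gains, $m$ and $\ell$, such that for every $\bar d\ge1$ the weights

$$
a=K\bar d,\qquad w_n=-(a-1)\Delta^{-1}A \tag{8}
$$

tolerate $\mathcal D_1(\bar d,\varpi)$ if $0\le\varpi\bar d^{\,3}\le c$, and tolerate $\mathcal D_2(\bar d,\varpi)$ if $0\le\varpi\bar d\le c$.

The proof is in Appendix B. Together, the theorems show that on an aperiodic graph with $n\ge2$, as $\varpi\to0$,

$$
M_2(\varpi)=\Theta(\varpi^{-1})\ \text{ if }\ell>m,\qquad
M_1(\varpi)=\varpi^{-1/3+o(1)}\ \text{ if }\ell\ge Q_0m.
$$

## IV. Benefit and Application of the Bounds

**Benefit.** Theorem 3.1 concerns the trajectories of (1). It therefore limits every valid convergence test for these classes of costs and delays, however refined its Lyapunov–Krasovskii functional. The results also measure the value of a lower bound on $\dot d$. On aperiodic graphs with $n\ge2$ and $\ell\ge Q_0m$, this information changes the exponent of the best allowable delay from $1/3$ to $1$.

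**Application.** Formula (8) prescribes the form and scaling of the weights without an LMI. The examples below also expose a failure that common tests miss. If $f$ is scalar or quadratic, each coordinate of (5), in a suitable basis, satisfies $\dot x=-k(t)(x-\theta x_d)$ with $k$ between positive constants. Razumikhin's argument [13] then gives convergence for every bounded delay. Equation (5) can therefore fail only for nonquadratic costs in dimension at least two.

## V. Examples

Both examples concern (5) and are analytic. The first follows the idea of choosing a cycle and then fitting a convex function to it, as in [14]. The second uses gradient orbits that turn around the minimizer, a phenomenon studied in [15], [16].

**Example 1 (two-sided bound).** *There is an absolute constant $C_0$ such that, for all large $a$, equation (5) has a nonconstant periodic solution for some $d\in\mathcal D_2(2\pi\sqrt a,\,C_0/a)$ and some smooth $f$, minimized at $0$, with $\|\nabla^2f-I\|\le C_0/\sqrt a$.*

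Put $\omega=a^{-1/2}$ and $X(s)=(\cos s,2\sin s)$. For a parameter $\sigma$, let

$$
Y(s)=\frac1\omega\Big[X(s)-(1-\omega^2)X\big(s+\omega(1+\sigma\sin2s)\big)\Big].
$$

This extends smoothly to $\omega=0$, where it equals $-(1+\sigma\sin2s)X'(s)$. Since $\langle X,X'\rangle=\frac32\sin2s$, the integral $\int_0^{2\pi}\langle X,Y\rangle\,ds$ equals $-3\pi\sigma/2$ at $\omega=0$. By the implicit function theorem, it vanishes for a smooth choice $\sigma=O(\omega)$.

For this choice, $U=-X'-Y$ is $O(\omega)$ in $C^3$. Integration by parts and $X''=-X$ give

$$
\int_0^{2\pi}\langle U,Y'\rangle\,ds=-\int_0^{2\pi}\langle X,Y\rangle\,ds=0.
$$

The curve $Y$ is smoothly close to the ellipse $-X'$. With $\nu(s)$ its unit normal, $(s,r)\mapsto Y(s)+r\nu(s)$ is a coordinate system, with uniform derivative bounds, on a tube of fixed width that avoids $0$. Take a fixed smooth cutoff $\zeta(r)$, supported inside the tube and equal to one near $r=0$. Define

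$$
P\big(Y(s)+r\nu(s)\big)=\zeta(r)\Big[\int_0^s\langle U,Y'\rangle+r\langle U(s),\nu(s)\rangle\Big],
$$

and $P=0$ elsewhere. The vanishing integral makes $P$ single-valued. Moreover, $\nabla P(Y)=U$ and $\|P\|_{C^2}=O(\omega)$.

Thus $f(y)=\frac12|y|^2+P(y)$ satisfies $\nabla f(Y)=-X'$. Take

$$
x(t)=X(\omega t)/\omega,\qquad d(t)=2\pi/\omega-1-\sigma\sin2\omega t.
$$

Then $x-\theta x_d=Y(\omega t)$, so (5) holds. Finally, $|\dot d|\le2|\sigma|\omega=O(1/a)$. ∎

**Example 2 (one-sided bound).** Let

$$
G(y)=\tfrac12y_2^2+\tfrac12(y_1-y_2)_-^2+(y_1)_-^2+(y_1+y_2)_-^2. \tag{9}
$$

Fix a smooth function $\chi$ equal to $\pi$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. For a large constant $T$, let $R(r)$ be the rotation through the angle $\chi(T^{-4}\log r)$, and put

$$
f(y)=G\big(R(|y|)^{-1}y\big)+\tfrac\mu2|y|^2,\qquad \mu=T^{-3}. \tag{10}
$$

*There are absolute constants $T,\eta>0$ such that $f\in\mathcal F(\mu/2,10)$ and, whenever*

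$$
\frac1\eta\le a\le D,\qquad 0<\varpi\le\eta,\qquad \lambda:=\Big(1+\frac1{a\varpi}\Big)\log\frac D\varpi\le\eta D, \tag{11}
$$

*equation (5) has a solution not tending to $0$ for some $d\in\mathcal D_1(D,\varpi)$.*

Appendix C gives the proof. The mechanism is as follows. The gradient flow of $G$ starts at $(-1,0)$ and ends on the positive horizontal axis, so the response of (5) to a step overshoots. One delay later, this response returns as an input. A quick drop of the delay by $T$ compresses it into a new and larger step.

Spending a fixed fraction of the delay in this way multiplies the error by $e^{cD}$. Restoring the delay at slope $\varpi$ costs only a factor $e^{-O(\lambda)}$. Since $D$ is of order $a\bar d$ and $a\ge c_0\bar d$, the gain prevails once $\varpi\bar d^{\,3}$ exceeds a multiple of $\log(1/\varpi)$.

## VI. Conclusions

For fixed gains and a common self-weight, arbitrarily slow delay variation puts a finite ceiling on gradient weighting whenever $n\ge2$ and $\ell>m$. On aperiodic graphs the ceiling has order $\varpi^{-1}$ under a two-sided bound on $\dot d$. Under a one-sided bound and for $\ell\ge Q_0m$, its exponent is $1/3$.

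The logarithmic gap in (7) remains open, as does the one-sided exponent for small condition numbers. The constants, including $Q_0$, have not been optimized or evaluated. The ceilings do not cover agent-dependent self-weights or gains retuned with the delay.

## VII. Appendix

Auxiliary symbols are local to each part.

### A. Proofs of Lemmas 2 and 3 and Theorem 3.1

**Proof of Lemma 2.** We use frequency sweeping [13] with the costs $f_i(y)=\frac m2|y|^2$.

Suppose $a\le0$, and put $\omega=m\sqrt{1-2a}\ge m$. Then $|i\omega+ma|=m(1-a)$. Hence some $d\in(0,2\pi/\omega]$ solves $i\omega+ma+m(1-a)e^{-i\omega d}=0$. This gives a nonconstant periodic solution with all $x_i$ equal and $z=0$. Therefore $a>0$.

Now consider

$$
B(\omega)=\frac{mw_n+(\beta+\gamma/(i\omega))L}{i\omega+ma}.
$$

Since $\operatorname{tr}w_n=0$ and $\operatorname{tr}L\ge N$, its spectral radius is at least $\gamma/(\omega(\omega+ma))$. The spectral radius is continuous and tends to $0$ as $\omega\to\infty$.

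Let $\omega_0=2\pi/\bar d$. If $\gamma\ge\omega_0(\omega_0+ma)$, then $B(\omega)$ has an eigenvalue of modulus one at some $\omega\ge\omega_0$. Write it as $-e^{i\omega d}$ with $0<d\le2\pi/\omega\le\bar d$, and let $\xi$ be an eigenvector. The real parts of

$$
x=\xi e^{i\omega t},\qquad z=\gamma L\xi e^{i\omega(t-d)}/(i\omega)
$$

solve (1) in one coordinate, satisfy $\mathbf 1^Tz=0$, and do not converge. Hence $\gamma<\omega_0^2+ma\omega_0$. As $\omega_0^2\le\gamma/4$, this gives $a\ge c_0\bar d$. ∎

**Proof of Lemma 3.** Give every agent the cost $ha^2f(y/a)$ in the first two coordinates and $\frac m2|\cdot|^2$ in the others. This cost is in $\mathcal F(m,\ell)$. Since $L\mathbf 1=0$ and $w_n\mathbf 1=(1-a)\mathbf 1$, the functions $x_i(t)=(x(hat),0)$ and $z=0$ solve (1) with the delay $d(hat)/(ha)$. This delay is in $\mathcal D_j(\bar d,\varpi)$. ∎

**Proof of Theorem 3.1.** Suppose some weights tolerate $\mathcal D_2(\bar d,\varpi)$ with $\bar d=C_0/(c_0\varpi)$. For small $\varpi$, Lemma 2 gives $a\ge C_0/\varpi$. Take $h=(m+\ell)/2$ and the function and delay of Example 1. For small $\varpi$, we have $hf\in\mathcal F(m,\ell)$ and $2\pi\sqrt a\le ha\bar d$. Lemma 3 gives a contradiction, which proves (6).

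For (7), take $Q_0=20/\mu$ and $h=2m/\mu$, so that the function (10) satisfies $hf\in\mathcal F(m,\ell)$. Suppose some weights tolerate $\mathcal D_1(\bar d,\varpi)$ with $\bar d=C(\varpi^{-1}\log\varpi^{-1})^{1/3}$, and put $D=ha\bar d$. For small $\varpi$, Lemma 2 gives $a\ge c_0\bar d$, and the first two conditions of (11) hold.

The ratio $\lambda/D$ decreases in $a$. At $a=c_0\bar d$ and for small $\varpi$, both $a$ and $D$ are at most $1/\varpi$. Hence

$$
\frac\lambda D\le\frac{4\log(1/\varpi)}{hc_0^2\bar d^{\,3}\varpi}=\frac4{hc_0^2C^3}\le\eta
$$

if $C$ is large. Example 2 and Lemma 3 give a contradiction. ∎

### B. Proof of Theorem 3.2

Translate $x^*$ to $0$, subtract from each $f_i$ its affine part at $0$, and add the subtracted gradient to $z_i$. Then (1) is unchanged, $f_i(0)=0$, $\nabla f_i(0)=0$ and $\mathbf 1^Tz\equiv0$. Put $W=\Delta^{-1}A$, $\kappa=a-1$, $\theta=\kappa/a$ and

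$$
y=ax-\kappa Wx_d,\qquad v=\dot x,\qquad q=Lx_d,\qquad u=\nabla F^*(-z).
$$

By (1) and Lemma 1, $|y-u|\le(|v|+\beta|q|)/m$.

Let $|h|_\Delta^2=\langle h,\Delta h\rangle$ and $\Pi=I-\mathbf 1\mathbf 1^T\Delta/\operatorname{tr}\Delta$. Balance implies $\Pi W=W\Pi$ and, by Jensen's inequality, $|Wh|_\Delta\le|h|_\Delta$. By aperiodicity and the Perron–Frobenius theorem, $W$ is a strict contraction on the range of $\Pi$ in some inner-product norm.

**Weighted norms.** For a small $\varepsilon>0$, let $\lambda=\varepsilon/(a\bar d)$. Take $b=a\ell\,\dot d_-$ for the class $\mathcal D_1$, and $b=0$ for $\mathcal D_2$. Define

$$
\zeta(t)=\exp\Big(\lambda t-\int_0^tb\Big),\qquad \|h\|^2=\int_{\bar d}^{t_f}\zeta|h|^2\,dt.
$$

Here $O(1)$ denotes a term bounded independently of $t_f$. Constants $C,c_1>0$ depend only on the graph, the gains, $m$ and $\ell$.

We have $\zeta(t)\le e^\varepsilon\zeta(s)$ for $t-\bar d\le s\le t$. A change of variables and Fubini's theorem give

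$$
\big\|(1-\dot d)^{1/2}h_d\big\|^2\le e^\varepsilon\|h\|^2+O(1),\qquad
\int_{\bar d}^{t_f}\zeta(t)\int_{t-\bar d}^t|h|^2\,ds\,dt\le e^\varepsilon\bar d\,\|h\|^2+O(1). \tag{12}
$$

Apply the first inequality in the contracting norm. For small $\varepsilon$ and $\varpi$, every signal $h$ in the range of $\Pi$ satisfies

$$
\|h\|+\|h_d\|\le C\|h-\vartheta Wh_d\|+O(1),\qquad 0\le\vartheta\le1. \tag{13}
$$

**Step 1: the integral state.** The matrix $R=(I-\theta W)^{-1}\Pi$ is bounded uniformly in $a$. The signal $e=a\Pi x-Ru$ satisfies

$$
e-\theta We_d=\Pi(y-u)+\theta WR(u_d-u).
$$

Also,

$$
r:=aq-\Delta\Pi u=Le_d+LR(u_d-u)-a^{-1}\Delta WRu.
$$

Since $\dot z=\gamma q$, (12) gives $\|u-u_d\|\le C\bar d\|q\|+O(1)$. Then (13) yields

$$
\|r\|\le C\big(\|v\|+\bar d\|q\|+\|z\|/a\big)+O(1). \tag{14}
$$

Let $\Psi=F^*(-z)$, so that $0\le\Psi\le|z|^2/(2m)$. From $\mathbf 1^Tz=0$ we get $|z|^2/\ell\le-\langle z,u\rangle=-\langle z,\Pi u\rangle$, and hence $|\Pi u|\ge|z|/\ell$. Therefore

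$$
a\dot\Psi=-\gamma|\Pi u|_\Delta^2-\gamma\langle u,r\rangle\le-c_1|z|^2+C|r|^2.
$$

Integrate the derivative of $a\zeta\Psi$, using $a\lambda\le\varepsilon$. For small $\varepsilon$, this gives $\|z\|\le C\|r\|+O(1)$. The definition of $r$ then gives $a\|q\|\le C\|r\|+O(1)$. For $K=a/\bar d$ large, the terms in $q$ and $z$ in (14) can be absorbed. Thus

$$
\|z\|+a\|q\|\le C\|v\|+O(1). \tag{15}
$$

**Step 2: the velocity.** Put $p=z+\beta q$ and $k=v-Wv_d$, and consider the Popov-type functional

$$
E=\sum_i\Delta_{ii}\big[f_i(y_i)+f_i^*(-p_i)+\langle p_i,y_i\rangle\big]+\frac\kappa2\int_{t-d}^t|v|_\Delta^2\,ds.
$$

Since $v=-\nabla F(y)-p$, (4) places the sum between $|v|_\Delta^2/(2\ell)$ and $|v|_\Delta^2/(2m)$. Its derivative is

$$
-\langle v,\Delta\dot y\rangle+\langle y-\nabla F^*(-p),\Delta\dot p\rangle.
$$

Here $\dot y=av-\kappa(1-\dot d)Wv_d$ and $\dot p=\gamma q+\beta(1-\dot d)Lv_d$. Using $2\langle v,\Delta Wv_d\rangle\le|v|_\Delta^2+|v_d|_\Delta^2-|k|_\Delta^2$, we obtain

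$$
\dot E\le-|v|_\Delta^2-\frac\kappa2\dot d\,|v|_\Delta^2-\frac\kappa2(1-\dot d)|k|_\Delta^2+C|v|\big(|q|+(1-\dot d)|\Pi v_d|\big).
$$

For $\varpi\le1/2$, Young's inequality gives

$$
\dot E\le-\frac34|v|_\Delta^2+\frac a2\dot d_-|v|_\Delta^2-\frac\kappa4|k|^2+C|q|^2+C(1-\dot d)|\Pi v_d|^2.
$$

For $\mathcal D_1$, the second term is at most $bE$. For $\mathcal D_2$, it is at most $\frac14|v|_\Delta^2$, provided that $a\varpi\le1/2$.

Now integrate the derivative of $\zeta E$. By (12), $\lambda\int\zeta E\le C\varepsilon\|v\|^2+O(1)$. By (12) and (13), $\|(1-\dot d)^{1/2}\Pi v_d\|\le C\|k\|+O(1)$. Together with (15), these give

$$
\Big(\frac12-C\varepsilon-\frac C{a^2}\Big)\|v\|^2+\Big(\frac\kappa4-C\Big)\|k\|^2\le O(1).
$$

Fix $\varepsilon$ small and $K$ large. Then $\|v\|$, $\|z\|$ and $\|q\|$ stay bounded as $t_f\to\infty$.

**Step 3: convergence.** For $\mathcal D_2$ we have $\zeta\ge1$. For $\mathcal D_1$ we have $\int_0^t\dot d_-\le\bar d+\varpi t$. Thus $\zeta$ has a positive lower bound if $a\ell\varpi\le\lambda$, that is, if $K^2\ell\varpi\bar d^{\,3}\le\varepsilon$. A sufficiently small $c$ ensures all the conditions imposed on $\varpi$.

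It follows that $v,z,q\in L^2$, and hence $y\in L^2$ and $x-x_d\in L^2$. Since $(aI-\kappa W)x=y-\kappa W(x-x_d)$ and $aI-\kappa W$ is invertible, $x\in L^2$. Together with $\dot x\in L^2$, this gives $x\to0$. ∎

### C. Proof of the claim in Example 2

**The function $G$.** It is convex and homogeneous of degree two, and its gradient is 9-Lipschitz. Its gradient flow $S_t$ is nonexpansive and positively homogeneous. With $e_1=(1,0)$, we have $G\ge\frac12\operatorname{dist}(\cdot,\mathbb R_+e_1)^2$, and $G$ vanishes on this ray. Convexity therefore gives

$$
|\nabla G|^2\ge G/2,\qquad G(S_tp)\le e^{-t/2}G(p). \tag{16}
$$

In polar coordinates, $G=\frac12r^2\psi(\varphi)$, where

$$
\psi'(\varphi)=|\sin2\varphi|+2|\cos2\varphi|\ge1\qquad(\pi/4\le\varphi\le\pi).
$$

The flow satisfies $\dot\varphi=-\psi'/2$ and $\dot r=-r\psi$. So the orbit of $-e_1$ reaches a point $(\delta,\delta)$, with $0<\delta<1$, in finite time. On the sector $|y_2|\le y_1$ we have $G=y_2^2/2$. Hence

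$$
S_t(-e_1)\to\delta e_1. \tag{17}
$$

**The function $f$.** The smooth diffeomorphism $y\mapsto R(|y|)^{-1}y$ has derivative $R(|y|)^{-1}+O(T^{-4})$ and second derivative $O(T^{-4}/|y|)$. For large $T$, $\nabla f$ is thus Lipschitz, with $\frac\mu2I\preceq\nabla^2f\preceq10I$ almost everywhere. Hence $f\in\mathcal F(\mu/2,10)$ and

$$
\tfrac\mu2|y|^2\le f(y)\le|\nabla f(y)|^2/\mu. \tag{18}
$$

Put $u(r)=R(r)e_1$ and $r_0=e^{-T^4}$. Then $u(r)=-e_1$ for $r\le r_0$, and $u(r)=e_1$ for $r\ge1$.

Until the last step, we use right-continuous delays that may vanish or jump downward. Write $y=x-\theta x_d$ and $g=\nabla f(y)=-\dot x$. Then

$$
\frac xa=y+\theta\int_{t-d}^tg. \tag{19}
$$

While the delay is constant,

$$
\dot y=-g+\theta g_d,\qquad \frac d{dt}\,2f(y)\le|g_d|^2-|g|^2. \tag{20}
$$

**One round of amplification.** For a unit vector $u$, let $\mathcal C_\rho(u)=\{v:|v-\langle v,u\rangle u|<\rho\langle v,u\rangle\}$. Set

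$$
\rho=\frac\delta4,\qquad\rho'=\frac\rho{1+\delta/2},\qquad w(r)=\min\{e^{\mu r/T},1/\mu\},
$$

$$
I(t)=\int_0^{d(t)}w(r)\,|g(t-d(t)+r)|^2\,dr.
$$

Call a time $t$ *primed* if $p=y(t)$ satisfies $-p\in\mathcal C_\rho(u(|p|))$ and $I(t)\le|p|^2/T^2$.

**Lemma 4.** Let $T$ be large and $a\ge T$. Let $t$ be primed, and put $P=|y(t)|$. Suppose the delay equals a constant $d\ge T+T\mu^{-1}\log\mu^{-1}$ on $[t,t')$, where $t'=t+d$, and drops to $d-T$ at $t'$. Then:

- (a) $t'$ is primed, and $(1+\delta/2)P\le|y(t')|\le3P$.
- (b) $|x(t')|\le|x(t)|+2P/T$.
- (c) If $|x(t)|\le P/\sqrt T$, then $x(t+T)\in\mathcal C_{\rho'}(u(P))$ and $P<|x(t+T)|<3P$.

*Proof.* Asymptotic notation refers to $T\to\infty$ and is uniform in all other data. Rotate coordinates so that $R(P)=I$. Since $|y|\,|\log(|y|/P)|=O(P)$ for $|y|\le2P$, on this ball

$$
\nabla f=\nabla G+O(\mu P),\qquad f=G+O(\mu P^2). \tag{21}
$$

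On $[t,t+T]$, Cauchy–Schwarz gives $\int|g_d|\le P/\sqrt T$. Because $\langle y,g\rangle\ge0$, (20) gives $|y|\le2P$ there. By (21) and monotonicity of $\nabla G$, we have $y(t+T)=S_Tp+o(P)$, where $p=y(t)$. Hence

$$
s:=x(t+T)-x(t)=S_Tp-p+o(P).
$$

Write $-p=(\xi_1,\xi_2)$, with $|\xi_2|<\rho\xi_1$. Nonexpansiveness and (17) give $|S_Tp-\delta\xi_1e_1|\le\rho\xi_1+o(P)$. By (16), the second coordinate of $S_Tp$ is $o(P)$. Thus

$$
s=\big((1+\sigma)\xi_1,\ \xi_2\big)+o(P),\qquad 3\delta/4\le\sigma\le5\delta/4. \tag{22}
$$

The leading vector has absolute slope at most $\rho/(1+3\delta/4)<\rho'$. Its length lies between $\frac{1+3\delta/4}{1+\delta/32}P>(1+\delta/2)P$ and $\frac94P$. This proves (c).

Next, let $Z(r)=2f(y(t+r))-\int_t^{t+r}|g_d|^2$ for $0\le r\le T$. By (16), (20) and (21),

$$
Z'\le-|g|^2\le-Z/8+O(\mu P^2).
$$

Since $Z(0)\le10P^2$, it follows that

$$
2f(y(t+T))\le\int_t^{t+T}|g_d|^2+O(P^2/T^3). \tag{23}
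$$

On the rest of the round, (18), (20) and $w'\le\mu w/T$ give

$$
\frac d{dr}\big[2w(r)f(y(t+T+r))\big]\le w(r)\big(|g_d|^2-(1-2/T)|g|^2\big).
$$

Integrate over $[0,d-T]$. Using (18), (23), $1\le w(r)\le w(r+T)$ and $w(d-T)=1/\mu$, we find

$$
|y(t'-)|^2+(1-2/T)I(t')\le I(t)+O(P^2/T^3)\le(1+o(1))P^2/T^2. \tag{24}
$$

Since $x(t')=\theta x(t)+y(t'-)$, this proves (b).

Finally, $y(t')=y(t'-)-\theta s=-s+o(P)$, and $u(|y(t')|)=u(P)+O(T^{-4})$. Now (22) and (24) prove (a). ∎

Fix $T$ so that Lemma 4 holds and $4/(\delta T)\le1/(2\sqrt T)$. From now on, implied constants may depend on $T$, and $\eta$ is sufficiently small. Assume (11), and put

$$
H=e^{6\lambda},\qquad \Omega=\{x\in\mathcal C_{\rho'}(e_1):H<|x|<9H\}.
$$

We steer any $x(0)\in\Omega$ back into this open set in three stages.

**Stage 1: raising the delay.** Take $d(t)=\varpi t$ for $0\le t\le t_1=D/\varpi$, and put $q=1-\varpi$. For $0<b<1$, let $Y_b$ solve the pantograph equation [17]

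$$
Y_b'(t)=-Y_b(t)+bY_b(qt),\qquad Y_b(0)=1.
$$

Iterating the variation-of-constants formula shows that $Y_b(t)\ge e^{-t}$. Differentiation and uniqueness give $Y_b'=-(1-b)Y_{bq}<0$. Hence

$$
bY_b(qt)\le Y_b(t)\le Y_b(qt). \tag{25}
$$

Let $b=\theta q$, $h_1=\mu$ and $h_2=1+\mu$. Consider

$$
x_j(t)=x_j(0)Y_\theta(h_jt),\qquad\text{for which}\qquad y_j(t)=a^{-1}x_j(0)Y_b(h_jt).
$$

Monotonicity gives $|y_2|\le y_1$ and $x(t)\in\mathcal C_{\rho'}(e_1)$. Iterate (25) $\lceil\varpi^{-1}\log t_1\rceil$ times and use $-\log b\le2(1/a+\varpi)$. This gives $Y_b(t_1)\ge e^{-1-4\lambda}$. Therefore, throughout the stage,

$$
y_1\ge\frac{e^{2\lambda}}{2ea}\ge\frac D{2e}\ge1.
$$

In this region $\nabla f(y)=(h_1y_1,h_2y_2)$, so the displayed $x$ is the solution of (5).

Let $c=g(t_1)$. Then $\mu\le|c|\le18H$. By (25), $g=c+O(\eta|c|)$ on $[t_1-D,t_1]$. By (19), $x(t_1)/a=Dc+O(\eta D|c|)$. So the direction of $c$ is within $O(\eta)$ of $\mathcal C_{\rho'}(e_1)$.

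**Stage 2: waiting.** Keep $d=D$, and measure time from $t_1$ in this stage. We show that the history of $g$ shrinks while staying nearly constant over each delay interval. Put

$$
\nu=-\frac{\log\theta}D,\qquad g^0=e^{-\nu t}c,\qquad \hat g=g-g^0,\qquad \Phi=f(y)+f^*(g^0)-\langle g^0,y\rangle.
$$

Since $g^0=\theta g_d^0$, we have $\dot y=-\hat g+\theta\hat g_d$. Therefore

$$
\dot\Phi=\langle\hat g,\dot y\rangle+\nu\langle g^0,y-\nabla f^*(g^0)\rangle
\le\tfrac12\big(\theta^2|\hat g_d|^2-|\hat g|^2\big)+\frac{2\nu}\mu|g^0||\hat g|.
$$

Let

$$
V_j=2e^{2\nu jD}\Phi(jD)+\int_{(j-1)D}^{jD}e^{2\nu t}|\hat g|^2\,dt.
$$

Integrate the derivative of $2e^{2\nu t}\Phi$, using $\Phi\le|\hat g|^2/\mu$. The result is

$$
V_{j+1}\le V_j+C\nu\big(V_{j+1}+D|c|^2\big),\qquad V_0=O(\eta^2D|c|^2). \tag{26}
$$

Stop at time $kD$, where $k\ge1$ is the first integer such that $c'=\theta^kc$ satisfies $D|c'|\le r_0$. Then $k\nu D\le\log(18HD/r_0)+1=O(\lambda)$, so $k\nu=O(\eta)$. Iterating (26) gives $V_k=O(\eta D|c|^2)$.

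Denote the stopping time by $\tau_0$. Using (4), we obtain

$$
\int_{\tau_0-D}^{\tau_0}|g-c'|^2=O(\eta D|c'|^2),\qquad |y(\tau_0-)|=O(\sqrt D\,|c'|). \tag{27}
$$

By (19), also $|x(\tau_0)|\le2aD|c'|\le2D$.

**Stage 3: lowering the delay.** At $\tau_0$, drop the delay to $D/2$. By (27),

$$
y(\tau_0)=y(\tau_0-)+\theta\int_{\tau_0-D}^{\tau_0-D/2}g=\frac D2c'+O(\sqrt\eta\,D|c'|).
$$

Since $\theta r_0<D|c'|\le r_0$, the norm $P_0=|y(\tau_0)|$ lies in $[r_0/4,r_0]$. Thus $u(P_0)=-e_1$. Since $\rho'<\rho$, we have $y(\tau_0)\in\mathcal C_\rho(e_1)$ for small $\eta$. Moreover,

$$
I(\tau_0)=O(D|c'|^2)=O(P_0^2/D)\le P_0^2/T^2.
$$

Hence $\tau_0$ is primed.

Apply Lemma 4 repeatedly to obtain primed times $\tau_j$, with delays $D/2-jT$ and norms $P_j=|y(\tau_j)|$. Let $J$ be the first index with $P_J\ge H$. By (a), $P_J<3H$ and $J=O(\lambda)=O(\eta D)$. The delays therefore remain above $D/4$, which justifies every application of the lemma.

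By (a), (b) and $H\ge D^6$,

$$
|x(\tau_J)|\le2D+\frac2T\sum_{j<J}P_j\le2D+\frac{4P_J}{\delta T}\le\frac{P_J}{\sqrt T}.
$$

Since $u(P_J)=e_1$, part (c) gives $x(\tau_J+T)\in\Omega$. The cycle ends at this time.

**Smoothing and repetition.** The delay $d^*$ just constructed satisfies $0\le d^*(t)\le\min\{t,D\}$, and $d^*(t)-\varpi t$ is nonincreasing. In particular, the cycle depends on the past only through $x(0)$.

Suppose that the actual solution has reached $x(0)\in\Omega$, with a delay equal to a constant $d_0\in(0,D]$ just before time $0$. Extend $d^*$ by $d_0$ to negative times. For $0<\epsilon<d_0$, convolve $\max\{d^*,\epsilon\}$ with a smooth probability density supported in $[0,\epsilon]$. The resulting delay is smooth, takes values in $[\epsilon,D]$, and has derivative at most $\varpi$. It joins the previous delay smoothly and, for small $\epsilon$, is constant near the end of the cycle.

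As $\epsilon\to0$, these delays converge to $d^*$ almost everywhere. Since $\nabla f$ is Lipschitz, dominated convergence and Gronwall's inequality show that the solutions converge uniformly over the cycle. As $\Omega$ is open, the solution returns to $\Omega$ for some $\epsilon>0$.

Start from a constant history in $\Omega$ and repeat, choosing $\epsilon$ anew in each cycle. Every cycle lasts at least $D/\varpi$. We obtain a delay in $\mathcal D_1(D,\varpi)$ and a solution of (5) with $|x|>H$ at arbitrarily large times. ∎

## References

[1] F. Rahimi, "A distributed optimization approach for multi-agent systems over delaying networks," *International Journal of Information & Communication Technology Research*, vol. 13, no. 4, pp. 18–27, 2021.

[2] A. Nedić and A. Ozdaglar, "Distributed subgradient methods for multi-agent optimization," *IEEE Transactions on Automatic Control*, vol. 54, no. 1, pp. 48–61, 2009.

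[3] S. S. Kia, J. Cortés, and S. Martínez, "Distributed convex optimization via continuous-time coordination algorithms with discrete-time communication," *Automatica*, vol. 55, pp. 254–264, 2015.

[4] S. Yang, Q. Liu, and J. Wang, "Distributed optimization based on a multiagent system in the presence of communication delays," *IEEE Transactions on Systems, Man, and Cybernetics: Systems*, vol. 47, no. 5, pp. 717–728, 2017.

[5] T. Hatanaka, N. Chopra, T. Ishizaki, and N. Li, "Passivity-based distributed optimization with communication delays using PI consensus algorithm," *IEEE Transactions on Automatic Control*, vol. 63, no. 12, pp. 4421–4428, 2018.

[6] M. Li, S. Yamashita, T. Hatanaka, and G. Chesi, "Smooth dynamics for distributed constrained optimization with heterogeneous delays," arXiv:2002.12584, 2020.

[7] S. Jeong, J. G. Lee, and H. Shim, "Emergent behavior is robust to communication delays at the cost of slower system evolution," arXiv:2608.09038, 2026.

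[8] M. Gürbüzbalaban, M. H. Rafi, N. S. Aybat, and W. U. Bajwa, "DREAM: Delay-resistant acceleration with momentum," arXiv:2610.37444, 2026.

[9] P.-A. Bliman and G. Ferrari-Trecate, "Average consensus problems in networks of agents with delayed communications," arXiv:math/0503009, 2005.

[10] A. Papachristodoulou, M. M. Peet, and S.-I. Niculescu, "Stability analysis of linear systems with time-varying delays: Delay uncertainty and quenching," in *Proc. IEEE Conference on Decision and Control*, 2007.

[11] E. Fridman, U. Shaked, and K. Liu, "New conditions for delay-derivative-dependent stability," *Automatica*, vol. 45, pp. 2723–2727, 2009.

[12] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*. Springer, 1998.

[13] K. Gu, V. L. Kharitonov, and J. Chen, *Stability of Time-Delay Systems*. Birkhäuser, 2003.

[14] B. Goujaud, A. Dieuleveut, and A. Taylor, "Counter-examples in first-order optimization: A constructive approach," arXiv:2303.10503, 2023.

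[15] A. Daniilidis, O. Ley, and S. Sabourau, "Asymptotic behaviour of self-contracted planar curves and gradient orbits of convex functions," *Journal de Mathématiques Pures et Appliquées*, vol. 94, pp. 183–199, 2010.

[16] J. Bolte and E. Pauwels, "Curiosities and counterexamples in smooth convex optimization," arXiv:2001.07999, 2020.

[17] T. Kato and J. B. McLeod, "The functional-differential equation $y'(x)=ay(\lambda x)+by(x)$," *Bulletin of the American Mathematical Society*, vol. 77, pp. 891–937, 1971.
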